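\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\gap}{{\rm gap}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Fast solution of low-rank monotone variational inequalities with ordered weighted $\ell_1$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone affine variational inequalities in $n$ variables whose matrix has rank at most $m$ and is given in factored form. The nonsmooth part is a sum of ordered weighted $\ell_1$ (OWL1) norms on disjoint blocks and of Lipschitz convex univariate functions on bounded intervals with computable conjugates. We give a randomized algorithm that reduces the gap to $\epsilon$ in $\tO(nm+\sqrt n\,m^\omega)$ real arithmetic operations. Here $\omega\le 2.38$ is an exponent of matrix multiplication, and the accuracy and the magnitude of the data enter only through polylogarithmic factors. For $n\ge m^{2.76}$ the bound is nearly linear in the size of the factors. The same bound follows, with objective and constraints met up to $\epsilon$, for the projection onto an OWL1 norm ball cut by $n$ inequalities of rank $m$, for the ordinary and the ordered Dantzig selector with a bounded solution, and for bounded linear programs and matrix games of rank $m$. These problems have many variables and many constraints at the same time, and lie outside the scope of the nearly linear time solvers for tall problems.
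\end{abstract}

\noindent\textbf{Keywords:} ordered weighted $\ell_1$ norm, Dantzig selector, low-rank linear programming, monotone variational inequality, interior point method

\medskip
\noindent\textbf{AMS subject classifications:} 90C06, 90C33, 90C51, 68Q25

\section{Introduction}\label{sec:intro}
For weights $\lambda_1\ge\cdots\ge\lambda_n\ge0$ with $\lambda_1>0$, the ordered weighted $\ell_1$ (OWL1) norm and its dual norm are
\[
\kappa_\lambda(x)=\sum_{i=1}^n\lambda_i|x|^\downarrow_i,\qquad
\kappa_\lambda^\circ(v)=\max_{1\le k\le n}\frac{|v|^\downarrow_1+\cdots+|v|^\downarrow_k}{\lambda_1+\cdots+\lambda_k},
\]
where $|x|^\downarrow$ lists the magnitudes of the entries of $x$ from the largest to the smallest. Two problems motivate this paper. The first is the projection onto an OWL1 norm ball in the presence of linear inequalities,
\begin{equation}\label{prob:proj}
\min_x\Big\{\frac12\norm{x-b}^2\ \Big|\ \kappa_\lambda(x)\le\tau,\ C^TAx\le c\Big\},\qquad A,C\in\Re^{m\times n}.
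\end{equation}
It asks that $m$ linear measurements $Ax$ lie in a polyhedron with up to $n$ facets. The second is the ordered Dantzig selector \cite{LBB},
\begin{equation}\label{prob:ods}
\min_x\big\{\kappa_\lambda(x)\mid \kappa^\circ_{\lambda'}\big(A^T(b-Ax)\big)\le1\big\},
\end{equation}
which for constant weights is the Dantzig selector of Cand\`es and Tao \cite{CT}. Both reduce to the following variational inequality. Given a convex function $F$ built from OWL1 norms and univariate terms, a matrix $D\in\Re^{m\times n}$, and a matrix $Q\in\Re^{m\times m}$ with $Q+Q^T\succeq0$, put $S=D^TQD$ and find $x$ with
\begin{equation}\label{prob:vi}
\gap(x):=\max_{x'}\big\{\inprod{Sx}{x-x'}+F(x)-F(x')\big\}\le\epsilon .
\end{equation}
The input consists of about $nm$ numbers. We ask whether a solution of high accuracy can be computed at about the cost of reading them.

Without the linear inequalities, problem \eqref{prob:proj} is well understood. Zeng and Figueiredo \cite{ZF} solved it by root finding, and Davis \cite{Davis} gave an exact $O(n\log n)$ algorithm. Li and Li \cite{LiLi} applied a semismooth Newton method to a dual problem in one variable and proved finite termination; see also \cite{hyper}. They further derived a generalized Jacobian of the projector, as a step towards fast second order methods for general OWL1 norm constrained problems. Semismooth Newton methods have been developed for the SLOPE model \cite{Bogdan,Luo} and for spectral risk minimization \cite{XJLS}, while problem \eqref{prob:ods} has been treated by a first order saddle point method \cite{LBB}. We know of no bound for these methods that is nearly linear in the input and polylogarithmic in $1/\epsilon$.

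Such bounds are known for \emph{tall} problems, in which either the variables or the linear constraints number only $m$. A linear program of this kind can be solved in $\tO(nm+m^{2.5})$ operations \cite{BLSS,BLL}, and an empirical risk minimization problem with blocks of bounded size in $\tO(nm+\sqrt n\,m^6)$ operations \cite{LPTWY}. Two obstacles separate these results from \eqref{prob:proj}--\eqref{prob:vi}. First, our problems are not tall. The ordinary Dantzig selector is already a linear program with $\Theta(n)$ variables and $\Theta(n)$ constraints, and introducing $Ax$ as a new variable creates both dense rows and dense columns. Second, the OWL1 norm ties all coordinates together. Its compact linear formulations \cite{Goemans,KP} come from sorting networks and use $O(n\log n)$ auxiliary variables. The best general bounds that we know from the literature are $\tO(nm^2)$, by a cutting plane method for a saddle point problem in $O(m)$ variables \cite{JLSW}, and $\tO(n^{2.38})$, by a linear programming solver that ignores the rank \cite{CLS}.

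In this paper, we solve \eqref{prob:vi} by a randomized algorithm in
\[
\tO\big(nm+\sqrt n\,m^\omega\big)
\]
real arithmetic operations, where $\omega\le2.38$ (Theorem \ref{thm:main}). The norms in $F$ must act on disjoint blocks, and the univariate terms must be Lipschitz on bounded intervals and have computable conjugates. The weights are arbitrary, and no strong monotonicity or nondegeneracy is needed. The bound is $\tO(nm^{1.88})$ for all $m\le n$, and it is $\tO(nm)$ for $n\ge m^{2.76}$. It carries over to $\epsilon$-accurate solutions of \eqref{prob:proj} and \eqref{prob:ods}. With no norm present, it covers linear programs, matrix games and monotone linear complementarity problems whose $n\times n$ matrix is given by factors of rank $m$. In each case a bound on the data and on a solution enters polylogarithmically.

The proof has two parts. We first show that the dual OWL1 norm ball, shrunk by the factor $3/4$ towards any of its points, can be separated from the outside of the ball, up to a negligible error, by a linear system of logarithmic bandwidth. This reduces \eqref{prob:vi} to logarithmically many subproblems with $m$ dense variables and a banded remainder. Repeated optimization over approximations of a residual polytope was used for submodular minimization by Axiotis et al.\ \cite{AKMSV}, with a factor quadratic in the size of the ground set. For a variational inequality there is no objective that decreases, and our argument needs a factor larger than $1/2$. We obtain it by grouping distant coordinates in the manner of the fast multipole method \cite{GR}.

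We then solve the subproblems by following the central path of a monotone complementarity problem \cite{KMY}. Here we build on several known ideas. The potential function and the randomized steps come from \cite{CLS}. Sampled Newton systems, the carrying of a small infeasibility, and sampling from a tree of sketches come from \cite{BLSS,BLN,BLL}. The use of about $\sqrt n$ inexpensive iterations appears in \cite{BLN,LPTWY}, the representation of iterates along an elimination tree in \cite{DLY}, and leverage score sampling with the previous preconditioner in \cite{SS,LS}. What allows us to leave the tall setting is that the nonsymmetric part of our Newton matrix is an explicit $m\times m$ matrix. Only the symmetric part is sampled, and monotonicity prevents the sampling error from being amplified.

Section \ref{sec:prelim} fixes the assumptions and collects two basic facts. Section \ref{sec:refine} reduces \eqref{prob:vi} to banded problems, and Section \ref{sec:newton} solves those problems and proves the main theorem. The applications are derived in Section \ref{sec:appl}, and Section \ref{sec:concl} concludes. The data structure behind the Newton steps is constructed in the Appendix.

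We write $a_+=\max\{a,0\}$, $x\circ y$ for the entrywise product, $G_i$ for the $i$th row of $G$, $\varphi^*$ for the conjugate of $\varphi$, and $\norm{h}_H=\sqrt{h^THh}$. Scalar functions act on vectors entrywise. A square matrix $J$ is called monotone if $\inprod{h}{Jh}\ge0$ for all $h$.

\section{Preliminaries}\label{sec:prelim}
We count operations on real numbers. Arithmetic, comparisons, square roots, exponentials, logarithms, and drawing a uniform or Gaussian variable have unit cost. A Poisson variable with value $k$ can then be drawn in $O(1+k)$ operations. We fix $\omega\in(2,2.38]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations \cite{CW}. Inversion and Cholesky factorization have the same cost \cite{BH}.

\begin{assumption}\label{ass}
We have $m\le n$, the matrix $Q$ is monotone, and the entries of $D$ and $Q$ are bounded in absolute value by a given $U\ge2$. Moreover,
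\[
F(x)=\sum_j\nu^j\kappa_{\lambda^j}(x_{\Omega_j})+\sum_{i=1}^n\varphi_i(x_i),
\]
where the blocks $\Omega_j$ partition $\{1,\ldots,n\}$, $\lambda^j_1=1$ and $0\le\nu^j\le U$. Each $\varphi_i$ is convex, its domain is a given interval $[\underline x_i,\overline x_i]\subseteq[-U,U]$, and on this interval it is $U$-Lipschitz with $|\varphi_i|\le U$. Each $\varphi_i^*$ can be evaluated in $O(1)$ operations.
\end{assumption}

Linear and convex quadratic functions on intervals are examples of such $\varphi_i$. We let $\nu\in\Re^n$ be the vector that equals $\nu^j$ on $\Omega_j$. Unless stated otherwise, $\tO$ hides a fixed power of $\log(nU/\epsilon)$.

The next lemma is the classical description of weak majorization by shortfalls, which is also the basis of optimization under dominance constraints \cite{DR}.

\begin{lemma}\label{lem:short}
Let $\lambda_1=1$ and $C_k=\sum_i(\lambda_i-\lambda_k)_+$. If $\kappa^\circ_\lambda(v)\le1$, then $\sum_i(|v_i|-\lambda_k)_+\le C_k$ for all $k$. Conversely, if $\sigma\ge0$ and $\sum_i(|v_i|-\lambda_k)_+\le C_k+\sigma$ for all $k$, then $\kappa^\circ_\lambda(v)\le1+\sigma$.
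\end{lemma}
\begin{proof}
We have $\sum_i(|v_i|-\lambda_k)_+=\max_{0\le r\le n}\sum_{i\le r}(|v|^\downarrow_i-\lambda_k)$, which gives the first claim. For the converse, take $r=k$. This yields $\sum_{i\le k}|v|_i^\downarrow\le\sum_{i\le k}\lambda_i+\sigma$, and $\sum_{i\le k}\lambda_i\ge1$.
\end{proof}

\begin{definition}[Width]
A matrix has width at most $w$ if each column is equipped with an interval of row indices containing its support, and every row index lies in at most $w$ of these intervals.
\end{definition}

\begin{definition}[Banded problem]\label{def:banded}
A banded problem is given by $P\in\Re^{N_1\times m}$, a matrix $B\in\Re^{N_1\times N_2}$ of width at most $w$, vectors $b$ and $c$, a monotone $J\in\Re^{m\times m}$, and $R\ge1$. For $y=(\eta,t)\in\Re^m\times\Re^{N_2}$, put
\[
\Psi(y)=\inprod cy+\norm{P\eta+Bt-b}_1,\qquad \Psi_\zeta(y)=\inprod cy+\inprod\zeta{P\eta+Bt-b}.
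\]
A $\delta$-solution is a pair $(y,\zeta)$ with $\norm y_\infty\le R$ and $\norm\zeta_\infty\le1$ such that
\begin{equation}\label{eq:sol}
\Psi(y)-\Psi_\zeta(y')+\inprod{J\eta}{\eta-\eta'}\le\delta\qquad\mbox{for all }y'=(\eta',t')\mbox{ with }\norm{y'}_\infty\le R.
\end{equation}
\end{definition}
Note that $\Psi_\zeta\le\Psi$, and that adding the same constant to both functions does not affect \eqref{eq:sol}. Finally, we need a concentration inequality.

\begin{lemma}\label{lem:bern}
Let $X_i$ be finitely many fixed $d_1\times d_2$ matrices with $\norm{X_i}\le a$, and let $k_i$ be independent Poisson variables with means $\rho_i$. Suppose that $\sum_i\rho_iX_iX_i^T$ and $\sum_i\rho_iX_i^TX_i$ have norm at most $\sigma^2$. Then, for $\theta>0$,
\[
\Pr\Big[\Big\|\sum_i(k_i-\rho_i)X_i\Big\|>\theta\Big]\le(d_1+d_2)\exp\Big(-\frac{\theta^2}{2\sigma^2+2a\theta/3}\Big).
\]
\end{lemma}
\begin{proof}
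If $k_i$ is replaced by a sum of $l$ independent Bernoulli variables with mean $\rho_i/l$, this is the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $l\to\infty$.
\end{proof}

\section{A refinement algorithm for solving (\ref{prob:vi})}\label{sec:refine}
In this section, we build local models of the terms of $F$. We then show that solving one banded problem divides an upper bound on the gap by three.

\subsection{A banded model of the dual norm ball}
The description in Lemma \ref{lem:short} has a term for every pair of a coordinate and a weight. Around a fixed point of the ball, these $n^2$ terms can be merged into few groups.

\begin{proposition}\label{prop:model}
Let $\lambda\in\Re^n$ be a weight vector with $\lambda_1=1$, let $\kappa_\lambda^\circ(v^0)\le1$, and let $L\ge1$ be an integer. In $O(nL+n\log n)$ operations one can construct a system $E(v,t)\le f$ with $O(nL)$ rows and columns. The matrix $E$ has entries in $\{0,\pm1\}$ and width $O(L)$, we have $\norm f_\infty=O(n)$, and each $v_i$ occurs only in two consecutive rows. Moreover:
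\begin{enumerate}
\item[\rm(i)] if $\kappa^\circ_\lambda(v')\le1$, then $v=\frac14v^0+\frac34v'$ extends to a solution $(v,t)$ with $\norm t_\infty\le n$;
\item[\rm(ii)] if $(v,t)$ violates each inequality by at most $\sigma\ge0$, then $\kappa^\circ_\lambda(v)\le1+n2^{2-L}+3n\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $a_i=|v_i^0|\in[0,1]$ and number the coordinates so that $a_1\le\cdots\le a_n$. Let $d_{ik}=a_i-\lambda_k$ and $c_k=C_k-\sum_i(d_{ik})_+$. By Lemma \ref{lem:short}, $c_k\ge0$. Define
\[
\psi_d(\Delta)=(d+\Delta)_+-d_+=\max\{\Delta-(-d)_+,\,-d_+\}.
\]
The $k$th inequality of Lemma \ref{lem:short} reads $\sum_i\psi_{d_{ik}}(|v_i|-a_i)\le c_k$. The function $\psi_d(\Delta)$ is nondecreasing in $\Delta$, $1$-Lipschitz in each argument, and positively homogeneous in $(d,\Delta)$. It does not decrease when $d$ moves towards zero.

\emph{Grouping.} A cell of level $l$ is a half-open dyadic subinterval $I$ of $[0,2)$ of length $|I|=2^{1-l}$. For each $k$, start from $[0,2)$ and halve a cell whenever its level is less than $L$ and ${\rm dist}(\lambda_k,I)<6|I|$. Let ${\cal W}_k$ be the resulting partition. Every $I\in{\cal W}_k$ has a parent that was halved, so
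\begin{equation}\label{eq:near}
{\rm dist}(\lambda_k,I)<13|I|.
\end{equation}
Hence ${\cal W}_k$ has $O(1)$ cells of each level. For $I\in{\cal W}_k$, round the signed distance from $\lambda_k$ to $I$ towards zero to a multiple $j(I,k)|I|$ of $|I|$. Then $|j(I,k)|\le12$. For $a_i\in I$, put $\tilde d_{ik}=j(I,k)|I|$.

The number $\tilde d_{ik}$ lies between $0$ and $d_{ik}$, and $|d_{ik}|\le|\tilde d_{ik}|+2|I|$. Furthermore, either $|\tilde d_{ik}|\ge6|I|$ or $2|I|=2^{2-L}$. In both cases $|\tilde d_{ik}|\ge\frac34|d_{ik}|-2^{2-L}$. The properties of $\psi$ now give, for all $\Delta$,
\begin{equation}\label{eq:sandwich}
\psi_{d_{ik}}(\Delta)\le\psi_{\tilde d_{ik}}(\Delta),\qquad
\psi_{\tilde d_{ik}}\big(\tfrac34\Delta\big)\le\tfrac34\psi_{d_{ik}}(\Delta)+2^{2-L}.
\end{equation}

\emph{The system.} The vector $t$ consists of variables $\Delta_i$ and running sums $t_{ilj}$, for $1\le l\le L$ and $|j|\le12$. For each $i$ we impose the group of linear inequalities
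\begin{equation}\label{eq:group}
\pm v_i\le a_i+\Delta_i,\qquad t_{ilj}\ge t_{i-1,l,j}+\psi_{j2^{1-l}}(\Delta_i)\quad\mbox{for all }l,j,
\end{equation}
where $t_{i-1,l,j}$ is omitted if $i$ is the first index in its cell of level $l$. For each $k$ we impose
\begin{equation}\label{eq:thr}
\sum_{I\in{\cal W}_k}t_{i(I),\,l(I),\,j(I,k)}\le c_k+n2^{2-L}.
\end{equation}
Here $l(I)$ is the level of $I$, $i(I)$ is the last index with $a_i\in I$, and cells that contain no $a_i$ are skipped.

To prove (i), take $\Delta_i=\frac34(|v_i'|-a_i)$ and define the running sums by equality. Then $|v_i|\le a_i+\Delta_i$, and $\norm t_\infty\le n$ since $|\psi_d(\Delta_i)|\le|\Delta_i|\le1$. By \eqref{eq:sandwich} and Lemma \ref{lem:short}, the left side of \eqref{eq:thr} is at most $\frac34c_k+n2^{2-L}$. To prove (ii), add up the inequalities within each cell. Together with \eqref{eq:sandwich} and \eqref{eq:thr}, this gives
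\[
\sum_i\psi_{d_{ik}}(|v_i|-a_i)\le\sum_i\psi_{\tilde d_{ik}}(\Delta_i)+n\sigma\le c_k+n2^{2-L}+3n\sigma,
\]
and Lemma \ref{lem:short} applies.

\emph{The width.} Place the $i$th group \eqref{eq:group} at position $a_i$ and the $k$th row \eqref{eq:thr} at position $\lambda_k$. Order the rows by position, keeping each group together and the groups in the order of $i$. Give each column the shortest interval that contains its support. The intervals of $v_i$ and $\Delta_i$ lie inside group $i$. If $i$ is not last in its cell of level $l$, the interval of $t_{ilj}$ runs from group $i$ to group $i+1$. A row therefore meets intervals of these two kinds for at most two values of $i$. If $i=i(I)$ and $l=l(I)$, then by \eqref{eq:near} all rows in the interval of $t_{ilj}$ have positions within distance $13|I|$ of $I$. A given position is this close to $O(1)$ cells of each level. The width is thus $O(L)$. After sorting, the system is produced by one sweep for each level.
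\end{proof}

The univariate terms have a simpler model. Given $p^0\in\Re$ and $\delta\in(0,1)$, take as \emph{nodes} the point $p^0$ and the points $p^0\pm\delta(4/3)^k$, $k=0,1,\ldots$, up to the first $k$ with $\delta(4/3)^k\ge U+|p^0|$. Let $\chi_i$ interpolate $\varphi_i^*$ linearly between the nodes, and continue it with slope $\underline x_i$ on the left and slope $\overline x_i$ on the right. All slopes of $\varphi_i^*$ lie in $[\underline x_i,\overline x_i]$. Hence $\chi_i$ is convex, $\chi_i\ge\varphi_i^*$, and
\begin{equation}\label{eq:chi}
\chi_i(p)={\rm const}+\frac{\underline x_i+\overline x_i}2\,p+\sum_{{\rm nodes}\ p'}\alpha_{p'}|p-p'|,\qquad\alpha_{p'}\ge0,\quad\sum_{p'}\alpha_{p'}=\frac{\overline x_i-\underline x_i}2 .
\end{equation}

\begin{lemma}\label{lem:node}
For every $x\in[\underline x_i,\overline x_i]$ there is a node $p'$ with
\[
p'x-\varphi_i^*(p')\ge\tfrac34\varphi_i(x)+\tfrac14\big(p^0x-\varphi_i^*(p^0)\big)-2U\delta .
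\]
\end{lemma}
\begin{proof}
The function $p\mapsto px-\varphi_i^*(p)$ is concave and $2U$-Lipschitz. It attains its maximum $\varphi_i(x)$ at some $\hat p\in[-U,U]$. If $|\hat p-p^0|<\delta$, take $p'=p^0$. Otherwise some node equals $p^0+\theta(\hat p-p^0)$ with $\theta\in[\frac34,1]$, and concavity gives the claim.
\end{proof}

\subsection{The algorithm and its convergence}
Fix $\delta\in(0,1)$ and put
\[
L=\lceil\log_2(1/\delta)\rceil,\qquad R=4n^2U^3,\qquad J=(Q+\delta I)^{-1}.
\]
The matrix $J$ is monotone and $\norm J\le1/\delta$. We write $O^*(\delta)$ for a quantity whose norm is at most $(nU)^{c_0}\delta$, where $c_0$ is an absolute constant.

We call $(v,p)\in\Re^n\times\Re^n$ a \emph{dual pair} if $\kappa^\circ_{\lambda^j}(v_{\Omega_j})\le1$ for all $j$ and $\norm p_\infty\le2nUR$. For a dual pair, the affine function
\[
\ell_{v,p}(x)=\inprod{\nu\circ v+p}x-\sum_i\varphi_i^*(p_i)
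\]
is a minorant of $F$. Given a dual pair $(v^0,p^0)$, stack the systems of Proposition \ref{prop:model} for the blocks of $v^0$ into one system $E(v,t)\le f$, and build $\chi_i$ from $p_i^0$. Define
\begin{equation}\label{eq:Psi}
\Psi(\eta,v,t)=\sum_i\chi_i\big((D^T\eta)_i-\nu_iv_i\big)+\delta^{-1}\big\|(E(v,t)-f)_+\big\|_1 .
\end{equation}
By \eqref{eq:chi} and the identity $a_+=(a+|a|)/2$, the data $(\Psi,J,R)$ form a banded problem, with $(v,t)$ in the role of $t$. The rows that come from $\chi_i$ involve only $\eta$ and $v_i$. We insert them between the two rows that contain $v_i$, so the width remains $O(L)$.

Let $(y,\zeta)$ be a $\delta$-solution. In $\Psi_\zeta$, the penalty term is replaced by an affine minorant, and each $\chi_i$ is replaced by an affine minorant $p\mapsto x_ip-\gamma_i$. We call $x$ the \emph{slope vector} of $\zeta$. By \eqref{eq:chi}, $x\in\dom F$.

\medskip
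\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Ref}: A refinement algorithm for solving \eqref{prob:vi}}\\[5pt]
Choose $x^0\in\dom F$ and set $v^0=0$, $p^0=-Sx^0$. For $k=0,1,\ldots$ do the following.
\begin{description}
\item[Step 1.] Form \eqref{eq:Psi} from $(v^k,p^k)$ and compute a $\delta$-solution $((\eta,v,t),\zeta)$.
\item[Step 2.] Let $x^{k+1}$ be the slope vector of $\zeta$, and let $p^{k+1}=D^T\eta-\nu\circ v$.
\item[Step 3.] Obtain $v^{k+1}$ by dividing each block $v_{\Omega_j}$ by $\max\{1,\kappa^\circ_{\lambda^j}(v_{\Omega_j})\}$.
\end{description}}}
\medskip

Every $(v^k,p^k)$ is a dual pair, since $\norm{p^0}_\infty\le n^3U^4$ and $\norm{p^{k+1}}_\infty\le(m+1)UR$. We write $\ell_k=\ell_{v^k,p^k}$.

\begin{lemma}\label{lem:step}
For every $k\ge0$,
\begin{align}
\nabla\ell_{k+1}&=-Sx^{k+1}+O^*(\delta),\label{eq:slope}\\
\tfrac34F(x^{k+1})+\tfrac14\ell_k(x^{k+1})&\le\ell_{k+1}(x^{k+1})+O^*(\delta).\label{eq:three}
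\end{align}
\end{lemma}
\begin{proof}
Write $x=x^{k+1}$, $p=p^{k+1}$ and $y=(\eta,v,t)$. First apply \eqref{eq:sol} with $y'=(\eta',v,t)$. Since $\Psi(y)\ge\Psi_\zeta(y)$, the vector $r=Dx+J\eta$ satisfies $\inprod r{\eta-\eta'}\le\delta$ whenever $\norm{\eta'}_\infty\le R$. That is,
\[
\inprod r\eta+R\norm r_1\le\delta .
\]
Put $\hat\eta=-(Q+\delta I)Dx$. Then $\norm{\hat\eta}_\infty\le R/2$ and $r=J(\eta-\hat\eta)$. By monotonicity, $\inprod r\eta\ge\inprod r{\hat\eta}\ge-\frac R2\norm r_1$. Thus $\norm r_1\le\delta$, and $\eta=\hat\eta+(Q+\delta I)r$ gives
\begin{equation}\label{eq:pre}
\nu\circ v+p=D^T\eta=-Sx+O^*(\delta).
\end{equation}

Next choose $\hat v$, blockwise in the dual unit balls, with $\inprod{\hat v_{\Omega_j}}{x_{\Omega_j}}=\kappa_{\lambda^j}(x_{\Omega_j})$ for all $j$. Let $v'=\frac14v^k+\frac34\hat v$, and extend it to a solution $(v',t')$ by Proposition \ref{prop:model}(i). The penalty vanishes at this point, so its minorant is nonpositive there. Hence \eqref{eq:sol} with $y'=(\eta,v',t')$ yields
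\[
\Psi(y)\le\delta+\inprod x{D^T\eta}-\inprod x{\nu\circ v'}-\sum_i\gamma_i .
\]
At every node $p'$ we have $\gamma_i\ge p'x_i-\chi_i(p')=p'x_i-\varphi_i^*(p')$. Lemma \ref{lem:node} therefore shows that
\[
\inprod x{\nu\circ v'}+\sum_i\gamma_i\ge\tfrac34F(x)+\tfrac14\ell_k(x)-2nU\delta .
\]
On the other hand, $\Psi(y)\ge\sum_i\varphi_i^*(p_i)+\sigma/\delta$, where $\sigma=\norm{(E(v,t)-f)_+}_1$. The last three inequalities combine to
\begin{equation}\label{eq:comb}
\tfrac34F(x)+\tfrac14\ell_k(x)+\sigma/\delta\le\inprod{\nu\circ v+p}x-\sum_i\varphi_i^*(p_i)+O^*(\delta).
\end{equation}
Every term other than $\sigma/\delta$ is bounded by a fixed power of $nU$, so $\sigma=O^*(\delta)$. By Proposition \ref{prop:model}(ii), $v^{k+1}=v+O^*(\delta)$. Now \eqref{eq:pre} gives \eqref{eq:slope}, and \eqref{eq:comb} gives \eqref{eq:three}.
\end{proof}

\begin{theorem}\label{thm:ref}
Under Assumption \ref{ass}, the iterates of Algorithm {\sc Ref} satisfy $\gap(x^k)\le(nU)^{c_1}(3^{-k}+\delta)$ for an absolute constant $c_1$.
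\end{theorem}
\begin{proof}
Let $\Gamma_k=F(x^k)-\ell_k(x^k)$. We have $\nabla\ell_k=-Sx^k+O^*(\delta)$ for all $k\ge0$. Since $\ell_k\le F$, every $x'\in\dom F$ satisfies
\[
\inprod{Sx^k}{x^k-x'}+F(x^k)-F(x')=\ell_k(x')-F(x')+\Gamma_k+O^*(\delta)\le\Gamma_k+O^*(\delta).
\]
So $\gap(x^k)\le\Gamma_k+O^*(\delta)$. With $d=x^{k+1}-x^k$, inequality \eqref{eq:three} gives
\begin{align*}
3\Gamma_{k+1}&\le(\ell_{k+1}-\ell_k)(x^{k+1})+O^*(\delta)\\
&=(\ell_{k+1}-\ell_k)(x^k)-\inprod{Sd}d+O^*(\delta)\ \le\ \Gamma_k+O^*(\delta).
\end{align*}
The last step uses $\ell_{k+1}\le F$ and the monotonicity of $S$. Since $\Gamma_0$ is bounded by a fixed power of $nU$, the theorem follows.
\end{proof}

\begin{remark}
If $3/4$ is replaced by a factor $\theta$, the same proof gives the ratio $(1-\theta)/\theta$ in place of $1/3$. This is why the models are built with a factor above $1/2$.
\end{remark}

\section{A sampled Newton method for banded problems}\label{sec:newton}
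We now compute a $\delta$-solution of a general banded problem. The symbols $v,r,\gamma$ and $\Theta$ have a local meaning in this section. By scaling $y$, we may assume that $R=1$. Let $V\ge2$ bound the absolute values of all entries of the data, and put $N=2(N_1+N_2+m)$. For a sufficiently large absolute constant $c_2$, set
\[
\Lambda=\lceil c_2\ln(NV/\delta)\rceil,\qquad\beta=\Lambda^{-2},\qquad T=\lceil\Lambda^2\sqrt N\rceil,\qquad\gamma=\Lambda^8(\sqrt N+m).
\]
Up to and including Theorem \ref{thm:newton}, $\tO$ hides fixed powers of $w$ and $\Lambda$.

\subsection{A reformulation and the computations with its projector}
Introduce $\sigma\in\Re^{N_1}$ and the $N$ inequalities
\[
\sigma\mp(P\eta+Bt-b)\ge0\quad\mbox{(residual rows)},\qquad 1\pm y\ge0\quad\mbox{(bound rows)}.
\]
Write them as $s=\hat P\eta+\hat B\hat t-\hat b\ge0$, where $\hat t=(t,\sigma)$. The matrix $[\hat P\ \hat B]$ has full column rank. We keep the two copies of each row of $B$ together, and place the bound rows of $t_j$ next to a row in the interval of column $j$. Then $\hat B$ has width at most $w+1$.

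Split $c=(c_\eta,c_t)$. Our method maintains a slack vector $s>0$ of the above form and multipliers $z>0$ with $\hat B^Tz=(c_t,1,\ldots,1)$. It keeps $z\circ s$ close to a decreasing parameter $\mu$, and it keeps the residual
\[
e=\hat P^Tz-J\eta-c_\eta
\]
small. The steps are computed from reference copies $\bar z,\bar s$ of $z,s$. Let $Z={\rm Diag}(\bar z)$, let $\Pi$ be the orthogonal projector onto the null space of $(Z\hat B)^T$, and put
\[
G=\Pi Z\hat P,\qquad H=G^TG.
\]
Then
\begin{equation}\label{eq:H}
h^THh=\min_{\hat t}\norm{Z(\hat Ph+\hat B\hat t)}^2,
\end{equation}
so $H$ is positive definite. The leverage scores $\tau_i=G_iH^{-1}G_i^T$ lie in $[0,1]$ and sum to $m$. We never form $G$ or $H$. They are accessed through the following result, which is proved in the Appendix.

\begin{proposition}\label{prop:ds}
Vectors $\bar z,g,r,z,s\in\Re^N$ with $\bar z>0$ can be stored in $\tO(Nm)$ operations so that the following calls are available. For given $\alpha\in\Re$ and $h\in\Re^m$, write $v=\alpha g$ and $u=\Pi v-Gh$.
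\begin{enumerate}
\item[\rm(a)] Change an entry of $\bar z$, $g$ or $r$; read an entry of $z$ or $s$; return $G^Tg$, $G^Tr$ or a row of $G$.
\item[\rm(b)] Given $\alpha,h,\mu$, add $Z\Pi(v-r)$ to $z$ and $\mu Z^{-1}(v-u)$ to $s$.
\item[\rm(c)] Given $\alpha,h$, draw independent Poisson variables with means $u_i^2$ and list the nonzero ones.
\end{enumerate}
Calls {\rm(a)} and {\rm(b)} are exact and cost $\tO(m)$. Any adaptive run with at most $\exp(\Lambda)$ calls {\rm(c)} can be coupled with a run that uses exact draws so that, with probability at least $1-\exp(-\Lambda)$, the two runs coincide and each call {\rm(c)} costs $\tO(m(1+\norm u^2))$.
\end{proposition}

\subsection{The method and its convergence}
Let $\mu_0=100NV$. We start from $y=0$ and $\sigma_i=2\mu_0$, with multiplier $1/2$ on each residual row and multiplier $\mu_0\pm c_j/2$ on the row $1\pm y_j\ge0$. The equation for $\hat B^Tz$ then holds, and $e=0$. We set $\mu=\mu_0$ and $(\bar z,\bar s)=(z,s)$, and take $\widetilde H=2\mu_0^2I$ as the first approximation of $H$. Throughout,
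\[
q=\ln(z\circ s/\mu),\qquad\bar q=\ln(\bar z\circ\bar s/\mu),\qquad g=\sinh(\Lambda\bar q).
\]

\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Sn}: A sampled Newton method for banded problems}\\[5pt]
A phase consists of $T$ iterations of Steps 1--5. After a phase, stop if $\mu\le\delta/(4N)$. Otherwise multiply $\mu$ by $\exp(-1/200)$ and begin the next phase.
\begin{description}
\item[Step 1.] Let $v=-\beta g/\sqrt{N+\norm g^2}$, \ $h=(\widetilde H+\mu J)^{-1}(e+G^Tv)$ \ and \ $u=\Pi v-Gh$.
\item[Step 2.] Draw Poisson variables $k_i$ with means $\rho_i=\gamma((Gh)_i^2+1/N)$, and set $r_i=k_i(Gh)_i/\rho_i$. Draw further Poisson variables with means $\gamma(u_i^2+v_i^2+1/N)$, and let ${\cal R}$ be their support. In the last iteration of a phase, let ${\cal R}$ contain all indices.
\item[Step 3.] Add $Z\Pi(v-r)$ to $z$ and $\mu Z^{-1}(v-u)$ to $s$. Set $e=\widetilde Hh-G^Tr$.
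\item[Step 4.] (Refresh) Set $(\bar z_i,\bar s_i)=(z_i,s_i)$ for $i\in{\cal R}$.
\item[Step 5.] Draw $h_1,\ldots,h_\Lambda$ from ${\cal N}(0,\widetilde H^{-1})$. With the new $G$, draw Poisson variables $k_i'$ with means $\rho_i'=\Lambda\sum_l(Gh_l)_i^2$. Set $\widetilde H=\sum_{i:k_i'>0}k_i'G_i^TG_i/\rho_i'$.
\end{description}
All draws are independent given their parameters.}}
\medskip

Step 3 does not change $\hat B^Tz$. Moreover, $v-u=Z\hat Ph+(I-\Pi)(v-Z\hat Ph)$, so the new $s$ is again a slack vector, with $\eta$ increased by $\mu h$. The new residual is therefore $e+G^T(v-r)-\mu Jh=\widetilde Hh-G^Tr$, which is the value assigned in Step 3.

We call a state \emph{regular} if $z,s>0$ and
\begin{align*}
&{\rm(R1)}\quad\norm q_\infty\le1/50, &&{\rm(R2)}\quad|z_i/\bar z_i-1|\le2\beta\mbox{ and }|s_i/\bar s_i-1|\le2\beta\mbox{ for all }i,\\
&{\rm(R3)}\quad\norm e_{H^{-1}}\le\beta, &&{\rm(R4)}\quad0.9H\preceq\widetilde H\preceq1.1H.
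\end{align*}
The initial state is regular and has $\norm q_\infty\le1/100$. Indeed, $|z_is_i-\mu_0|\le V/2$. Also, \eqref{eq:H} gives $2\mu_0^2I\preceq H\preceq(2\mu_0^2+N^2V^2)I$: use the bound rows of $\eta$ for the lower bound, and $\hat t=0$ for the upper bound.

\begin{proposition}\label{prop:phase}
Suppose that a phase starts from a regular state with $(\bar z,\bar s)=(z,s)$ and $\norm q_\infty\le1/100$, and that all draws are exact. With probability at least $1-\exp(-\Lambda/400)$, the state after every iteration is regular and the phase ends with $\norm q_\infty\le1/200$.
\end{proposition}
\begin{proof}
Let $\xi=\Pi(r-Gh)$, so that the increment of $z$ is $Z(u-\xi)$. We stop the process after the first iteration that ends in an irregular state or has $\norm\xi_\infty>\beta$, and regard all later increments as zero. Expectations within an iteration are conditional on the past.

\emph{Size of the step.} By (R4), the monotonicity of $J$, (R3) and $\norm v\le\beta$,
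\[
0.9\norm h_H^2\le\inprod h{(\widetilde H+\mu J)h}=\inprod he+\inprod{Gh}v\le2\beta\norm h_H .
\]
Hence
\begin{equation}\label{eq:size}
\norm{Gh}\le2.3\beta,\qquad\norm u\le4\beta,\qquad\norm{v-u}\le4\beta .
\end{equation}
The choice of $\rho_j$ ensures that
\begin{equation}\label{eq:jump}
|(Gh)_j|/\rho_j\le\sqrt N/(2\gamma)\le\Lambda^{-8},\qquad(Gh)_j^2/\rho_j\le1/\gamma .
\end{equation}

\emph{Condition (R2).} We have $\xi_i=\sum_j(k_j-\rho_j)\theta_j$ with $\theta_j=\Pi_{ij}(Gh)_j/\rho_j$. By \eqref{eq:jump} and $\sum_j\Pi_{ij}^2\le1$, we get $\E\xi_i=0$ and $\E\xi_i^2=\sum_j\rho_j\theta_j^2\le1/\gamma$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we also get
\[
\E\exp(\pm\Lambda^3\xi_i)=\exp\Big(\sum_j\rho_j\big(\exp(\pm\Lambda^3\theta_j)-1\mp\Lambda^3\theta_j\big)\Big)\le\exp(\Lambda^6/\gamma).
\]
Fix $i$ and a window of consecutive iterations. As $T\Lambda^6/\gamma\le2$, Markov's inequality shows that the sum of $\xi_i$ over the window exceeds $\beta$ in absolute value with probability at most $2\exp(2-\Lambda)$.

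In one iteration, index $i$ escapes the refresh with probability at most
\[
\exp\big(-\gamma(u_i^2+v_i^2+1/N)\big)\le\exp\big(-\Lambda^8(|u_i|+|v_i|)\big).
\]
So, along the window, $\exp(\Lambda^8\sum(|u_i|+|v_i|))$ times the indicator that $i$ has not yet been refreshed is a supermartingale. The probability that $i$ is not refreshed in the window although $\sum(|u_i|+|v_i|)\ge\beta$ is thus at most $\exp(-\Lambda^6)$.

Exclude these two events for all $i$ and all of the at most $T^2$ windows. In particular, $\norm\xi_\infty\le\beta$ in every iteration. Summing over the iterations since the last refresh of $i$, we have
\[
z_i/\bar z_i-1=\sum(u_i-\xi_i),\qquad s_i/\bar s_i-1=\exp(-\bar q_i)\sum(v_i-u_i).
\]
If these sums are not empty, then $\bar q_i$ is the value of $q_i$ in an earlier regular state. This proves (R2). It also shows that Step 4 multiplies each $\bar z_i$ by a factor within $7\beta$ of one. By \eqref{eq:H}, the new $H$ lies between $(1-7\beta)^2$ and $(1+7\beta)^2$ times the old one.

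\emph{Condition (R3).} In terms of the old $G$ and $H$, the new residual is
\[
(\widetilde H-H)h-G^T(r-Gh).
\]
The first term has $H^{-1}$-norm at most $0.23\beta$, by (R4) and \eqref{eq:size}. For the second, apply Lemma \ref{lem:bern} to $X_j=H^{-1/2}G_j^T(Gh)_j/\rho_j$. By \eqref{eq:jump}, $\norm{X_j}\le\Lambda^{-8}$ and $\sum_j\rho_j\norm{X_j}^2\le m/\gamma\le\Lambda^{-8}$. So its $H^{-1}$-norm is at most $\Lambda^{-3}$, except with probability $(m+1)\exp(-\Lambda^2/3)$. The total is at most $\beta/2$, and (R3) holds for the new $H$.

\emph{Condition (R4).} Let $G$, $H$ and $\tau_i$ now denote the new values, and omit the zero rows of $G$. The old $\widetilde H$ lies between $H/2$ and $2H$. The mean $\rho_i'$ is $\Lambda G_i\widetilde H^{-1}G_i^T$ times a chi-squared variable with $\Lambda$ degrees of freedom. Hence, except with probability $2N\exp(-\Lambda/12)$,
\begin{equation}\label{eq:lev}
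\Lambda^2\tau_i/4\le\rho_i'\le4\Lambda^2\tau_i\qquad\mbox{for all }i.
\end{equation}
The matrices $X_i=H^{-1/2}G_i^TG_iH^{-1/2}/\rho_i'$ then satisfy $\norm{X_i}\le4\Lambda^{-2}$, $\sum_i\rho_i'X_i=I$ and $\sum_i\rho_i'X_i^2\preceq4\Lambda^{-2}I$. By Lemma \ref{lem:bern}, (R4) fails with probability at most $2m\exp(-\Lambda^2/900)$.

\emph{Condition (R1).} Let $\Phi=\sum_i\cosh(\Lambda q_i)$ and $\Theta=\norm{\cosh(\Lambda q)}$, so that $\Phi\le\sqrt N\Theta$. The relative increments of $z_i$ and $s_i$ are
\[
a_i=\frac{\bar z_i}{z_i}(u_i-\xi_i),\qquad a_i'=\frac\mu{\bar z_is_i}(v_i-u_i).
\]
By (R1) and (R2), both fractions are within $1/40$ of one. Suppose that $\norm\xi_\infty\le\beta$. Then $|a_i|,|a_i'|\le1/(4\Lambda)$, so $z$ and $s$ stay positive. The increment $d_i=\ln(1+a_i)+\ln(1+a_i')$ of $q_i$ satisfies $|d_i-a_i-a_i'|\le a_i^2+a_i'^2$ and $|d_i|\le2(|a_i|+|a_i'|)\le1/\Lambda$. Using $\exp(x)\le1+x+x^2$ again, we find that the new potential is at most
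\begin{equation}\label{eq:pot}
\Phi+\Lambda\inprod{\sinh(\Lambda q)}{a+a'}+9\Lambda^2\sum_i\cosh(\Lambda q_i)(a_i^2+a_i'^2).
\end{equation}
This expression is nonnegative for all $a$ and $a'$. It therefore always bounds the new potential multiplied by the indicator of $\norm\xi_\infty\le\beta$.

We estimate the expectation of \eqref{eq:pot}. By (R2), $\Lambda\norm{q-\bar q}_\infty\le5/\Lambda$. Hence $\norm{\sinh(\Lambda q)-g}\le0.01\Theta$, and $\bar\Theta:=\sqrt{N+\norm g^2}=\norm{\cosh(\Lambda\bar q)}\ge0.99\Theta$. Moreover,
\[
\inprod gv=-\beta(\bar\Theta-N/\bar\Theta)\le-\beta\bar\Theta+\beta\sqrt N,
\]
and $\norm{\E(a+a')-v}\le8\beta/40$ by \eqref{eq:size}. The second term of \eqref{eq:pot} thus has expectation at most $\Lambda\beta(\sqrt N-0.78\Theta)$. Next, $\E(a_i^2+a_i'^2)\le2(u_i^2+(v_i-u_i)^2+1/\gamma)$. So the third term has expectation at most
\[
18\Lambda^2\big(32\beta^2+\sqrt N/\gamma\big)\Theta\le0.28\Lambda\beta\Theta .
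\]
As $\Lambda\beta=1/\Lambda$, the expectation of \eqref{eq:pot} is at most $\Phi-(\Phi-2N)/(2\Lambda\sqrt N)$.

Let $\Phi_k$ be the potential after $k$ iterations. We set it to zero if the process stopped earlier or if $\norm\xi_\infty>\beta$ in iteration $k$. By induction,
\[
\E\Phi_k\le2N+N\exp\Big(\frac\Lambda{100}-\frac k{2\Lambda\sqrt N}\Big).
\]
A violation of (R1) forces $\Phi_k\ge\frac12\exp(\Lambda/50)$, which has probability at most $6N\exp(-\Lambda/100)$. Similarly, $\E\Phi_T\le3N$, so the phase ends with $\norm q_\infty>1/200$ with probability at most $6N\exp(-\Lambda/200)$. For large $c_2$, the sum of all failure probabilities is at most $\exp(-\Lambda/400)$.
\end{proof}

\begin{theorem}\label{thm:newton}
With probability at least $1-\delta$, a $\delta$-solution of a banded problem can be computed in $\tO(Nm+\sqrt N\,m^\omega)$ operations, where $\tO$ hides fixed powers of $w$ and $\log(NRV/\delta)$.
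\end{theorem}
\begin{proof}
The change of $\mu$ between two phases adds $1/200$ to each $q_i$ and leaves $e$ and $H$ unchanged. Hence Proposition \ref{prop:phase} applies to each of the $O(\Lambda)$ phases.

\emph{Cost.} We use Proposition \ref{prop:ds} and keep the numbers $g_i^2$ in a tree of partial sums. A sum of independent Poisson variables is Poisson. So the draws of Steps 2 and 5 are obtained from calls (c), from the tree of partial sums, and from uniform sampling. By \eqref{eq:size} and \eqref{eq:lev}, their total mean is $O(\gamma)$, and their total value is $O(\gamma)$ except with probability $\exp(-\gamma)$. Each index drawn costs $\tO(m)$, including the resetting of $r_i$ to zero. Forming $\widetilde H$ from $\tO(m)$ rows, factoring it and inverting $\widetilde H+\mu J$ cost $\tO(m^\omega)$; the number of rows is bounded by \eqref{eq:lev} and the same Poisson tail estimate. The full refresh and the change of $\mu$ cost $\tO(Nm)$ in each phase. A phase therefore costs
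\[
\tO\big(T(\gamma m+m^\omega)+Nm\big)=\tO(Nm+\sqrt N\,m^\omega).
\]
For large $c_2$, all failure probabilities add up to at most $\delta$.

\emph{Removing the residual.} At the end, $\bar z=z$. For $h\in\Re^m$, put
\[
z(h)=z-ZGh,\qquad s(h)=s+\mu Z^{-1}Gh.
\]
As in Step 3, $s(h)$ is a slack vector, $\hat B^Tz(h)=\hat B^Tz$, and the residual is $e-(H+\mu J)h$. If $\norm h_H\le2\beta$, both vectors are positive and $z_i(h)s_i(h)\le2\mu$. Read $y(h)$ from the bound rows of $s(h)$. Let $\zeta_i(h)$ be the multiplier of the row $\sigma_i-(P\eta+Bt-b)_i\ge0$ minus that of the opposite row. These two multipliers sum to one, so $\norm{\zeta(h)}_\infty\le1$.

Let $h^*=(H+\mu J)^{-1}e$, and mark the corresponding quantities with a star. By monotonicity and (R3), $\norm{h^*}_H\le\beta$. The residual at $h^*$ is zero. Thus, for any $y'$ with $\norm{y'}_\infty\le1$, the slack $s'$ of the point $(y',\sigma')$ with $\sigma'=0$ satisfies
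\[
\inprod{z^*}{s'-s^*}=\inprod{J\eta^*}{\eta'-\eta^*}+\inprod c{y'-y^*}-\sum_i\sigma_i^* .
\]
The bound rows of $s'$ are nonnegative, so $\inprod{z^*}{s'}\ge-\inprod{\zeta^*}{P\eta'+Bt'-b}$. Also, $\sum_i\sigma_i^*\ge\norm{P\eta^*+Bt^*-b}_1$. It follows that the left side of \eqref{eq:sol} at $(y^*,\zeta^*)$ is at most $\inprod{z^*}{s^*}\le2N\mu\le\delta/2$.

To approximate $h^*$, iterate $h\leftarrow(\widetilde H+\mu J)^{-1}(e+(\widetilde H-H)h)$ from $h=0$. By (R4) and monotonicity, each iteration divides $\norm{h-h^*}_H$ by at least $9$. It costs $\tO(Nm)$, using the rows of $G$. We have $z_i\le1$ on the residual rows and $\mu/z_i\le3$ on the bound rows. So $y(h)$ and $\zeta(h)$ differ from $y^*$ and $\zeta^*$ by at most $3\norm{h-h^*}_H$ in each entry. The left side of \eqref{eq:sol} is Lipschitz in $(y,\zeta)$ on the boxes, with a constant polynomial in $NV$. Hence $O(\Lambda)$ iterations produce a $\delta$-solution.
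\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\epsilon\in(0,1/2)$. There is a randomized algorithm that, with probability at least $1-\epsilon$, returns $x\in\dom F$ with $\gap(x)\le\epsilon$ after at most
\[
\big(nm+\sqrt n\,m^\omega\big)\log^{O(1)}(nU/\epsilon)
\]
operations. In particular, the cost is $\tO(nm)$ when $n\ge m^{2\omega-2}$.
\end{theorem}
\begin{proof}
Take $\delta=\epsilon^2/(nU)^{c_3}$ for a large constant $c_3$. By Theorem \ref{thm:ref}, $O(\log(nU/\epsilon))$ iterations of Algorithm {\sc Ref} suffice. Each banded problem has $N=\tO(n)$, width $O(L)$, and entries bounded by a polynomial in $nU/\delta$. It is formed in $\tO(nm+m^\omega)$ operations. Theorem \ref{thm:newton} and a union bound finish the proof.
\end{proof}

\section{Applications}\label{sec:appl}
In this section, $m\le n$ and all entries of the data are at most $U$ in absolute value. We say that a point can be computed \emph{within the main bound} if it is obtained with probability at least $1-\epsilon$ in $\tO(nm+\sqrt n\,m^\omega)$ operations. This bound is not affected if $U$ and $1/\epsilon$ are replaced by polynomials in $nU/\epsilon$, or if the algorithm is called $\tO(1)$ times.

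Let $A,C\in\Re^{m\times n}$ and $M=C^TA$, and let $f$ and $g$ both have the form required of $F$ in Assumption \ref{ass}. Take
\[
F(x,y)=f(x)+g(y),\qquad D=\begin{bmatrix}A&0\\0&C\end{bmatrix},\qquad Q=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Then $\gap(x,y)$ is the duality gap of the saddle function $f(x)+\inprod{Mx}y-g(y)$. Theorem \ref{thm:main} therefore yields an $\epsilon$-minimizer of
\begin{equation}\label{eq:fenchel}
f(x)+g^*(Mx)
\end{equation}
within the main bound. We first apply this to OWL1 norm constrained problems.

\begin{corollary}\label{cor:proj}
Let $\varphi(x)=\sum_i\varphi_i(x_i)$, with $\varphi_i$ as in Assumption \ref{ass} and $0\in\dom\varphi$, and let $\lambda_1,\tau\in[1/U,U]$. Suppose that
\[
\OPT=\min\{\varphi(x)\mid\kappa_\lambda(x)\le\tau,\ Mx\le c\}
\]
is finite. Within the main bound one can compute $x$ with
\[
\kappa_\lambda(x)\le\tau,\qquad\norm{(Mx-c)_+}_1\le\epsilon,\qquad\varphi(x)\le\OPT+\epsilon .
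\]
This applies to problem \eqref{prob:proj} whenever it is feasible. If, in addition, some $\hat x$ with $\kappa_\lambda(\hat x)\le\tau$ satisfies every linear inequality with slack at least $1/U$, then a point within distance $\epsilon$ of the solution of \eqref{prob:proj} can be computed within the main bound.
\end{corollary}
\begin{proof}
Let $K=(2nU+1)/\epsilon$ and $\Theta(x)=\varphi(x)+K\norm{(Mx-c)_+}_1$. For $\nu\ge0$, the function $\Theta+\nu\kappa_\lambda$ has the form \eqref{eq:fenchel}, with $g(y)=\inprod cy$ on $[0,K]^n$. Let $x_\nu$ be a computed $(\epsilon/2)$-minimizer. Comparison with an optimal solution gives
\begin{equation}\label{eq:lag}
\Theta(x_\nu)\le\OPT+\epsilon/2+\nu\big(\tau-\kappa_\lambda(x_\nu)\big).
\end{equation}
Comparison with $0$ shows that $\kappa_\lambda(x_\nu)\le\tau$ for $\nu=((K+2)nU+1)/\tau$.

If $\kappa_\lambda(x_0)\le\tau$, let $x=x_0$. Otherwise, bisection finds $\nu<\nu'\le\nu+\epsilon/(2\tau)$ with $\kappa_\lambda(x_\nu)>\tau\ge\kappa_\lambda(x_{\nu'})$. Choose $\theta\in[0,1]$ with $\theta\kappa_\lambda(x_\nu)+(1-\theta)\kappa_\lambda(x_{\nu'})=\tau$, and let $x=\theta x_\nu+(1-\theta)x_{\nu'}$. Convexity and \eqref{eq:lag} give $\Theta(x)\le\OPT+\epsilon/2+(\nu'-\nu)\tau$. In both cases, $\kappa_\lambda(x)\le\tau$ and $\Theta(x)\le\OPT+\epsilon$. Since $\varphi(x)\ge\OPT-2nU$, the violation is at most $\epsilon$.

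For \eqref{prob:proj}, restrict each $\frac12(x_i-b_i)^2$ to $[-\tau/\lambda_1,\tau/\lambda_1]$, and let $x^*$ be the solution. Compute $x$ with accuracy $\epsilon'\le1/U$. Then $\tilde x=(1-U\epsilon')x+U\epsilon'\hat x$ is feasible, so $\frac12\norm{\tilde x-x^*}^2\le\varphi(\tilde x)-\OPT$. Both this difference and $\norm{\tilde x-x}$ are $O^*(\epsilon')$. It suffices to take $\epsilon'$ equal to $\epsilon^2$ divided by a suitable power of $nU$.
\end{proof}

\begin{corollary}\label{cor:ods}
Let $\lambda_1,\lambda_1'\in[1/U,U]$, and suppose that the ordered Dantzig selector \eqref{prob:ods} has an optimal solution $x^*$ with $\norm{x^*}_\infty\le U$. Within the main bound one can compute $x$ with
\[
\kappa_\lambda(x)\le\kappa_\lambda(x^*)+\epsilon,\qquad\kappa^\circ_{\lambda'}\big(A^T(b-Ax)\big)\le1+\epsilon .
\]
\end{corollary}
\begin{proof}
Let $K=U(nU^2+1)/\epsilon$. Take $C=-A$, $f=\kappa_\lambda$ on $[-U,U]^n$, and $g(y)=\kappa_{\lambda'}(y)-\inprod{A^Tb}y$ on $[-K,K]^n$. Then $g^*(Mx)$ vanishes when $x$ is feasible. The box $[-K,K]^n$ contains the $\kappa_{\lambda'}$-ball of radius $K/U$, so for every $x$,
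\[
g^*(Mx)\ge\frac KU\Big(\kappa^\circ_{\lambda'}\big(A^T(b-Ax)\big)-1\Big)_+ .
\]
An $\epsilon$-minimizer of \eqref{eq:fenchel} has value at most $\kappa_\lambda(x^*)+\epsilon\le nU^2+1$. Both claims follow.
\end{proof}

\begin{remark}
The least squares solution $A^\dagger b$ is feasible for \eqref{prob:ods}, and hence $\norm{x^*}_\infty\le\norm{A^\dagger b}_1$. The smallest nonzero singular value of $A$ thus affects the cost only through its logarithm.
\end{remark}

The last corollary involves no OWL1 norm. It shows that, for $n\ge m^{2\omega-2}$, the nearly linear bounds for tall linear programs need only low rank, and not a small number of rows or columns.

\begin{corollary}\label{cor:lp}
Let $M=C^TA$ and $S=D^TQD$, with $A,C,D\in\Re^{m\times n}$ and $Q$ monotone, be given by their factors. Each of the following can be computed within the main bound.
\begin{enumerate}
\item[\rm(i)] For a feasible program $\OPT=\min\{\inprod bx\mid Mx\le c,\ \underline x\le x\le\overline x\}$, a point $x$ of the box with $\inprod bx\le\OPT+\epsilon$ and $\norm{(Mx-c)_+}_1\le\epsilon$.
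\item[\rm(ii)] A pair of $\epsilon$-optimal mixed strategies in the zero-sum game with payoff matrix $M$.
\item[\rm(iii)] If the problem $x\ge0$, $Sx+b\ge0$, $\inprod x{Sx+b}=0$ has a solution in $[0,U]^n$, a point $x\ge0$ with $\norm{(-Sx-b)_+}_1\le\epsilon$ and $\inprod x{Sx+b}\le\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take the point $x_0$ from the proof of Corollary \ref{cor:proj}; its construction does not use $0\in\dom\varphi$.

For (ii), minimize $\theta$ over $x\in[0,1]^n$ and $|\theta|\le mU^2$, subject to $(Mx)_i\le\theta$ for all $i$ and $\sum_ix_i=1$. The constraint matrix has an explicit factorization with inner dimension $m+2$. Apply (i) with accuracy $\epsilon/(10mU^2)$ and normalize $x$. The other player is treated in the same way.

For (iii), apply Theorem \ref{thm:main} with $F(x)=\inprod bx$ on $[0,2U]^n$. With $a=Sx+b$, we obtain
\[
\gap(x)=\inprod ax+2U\norm{(-a)_+}_1\le\epsilon .
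\]
Let $x^*\in[0,U]^n$ be a solution and put $a^*=Sx^*+b$. From $\inprod{a-a^*}{x-x^*}\ge0$ we get $\inprod ax\ge\inprod a{x^*}\ge-U\norm{(-a)_+}_1$. Hence $U\norm{(-a)_+}_1\le\epsilon$ and $\inprod ax\le\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumption \ref{ass}, a monotone variational inequality of rank $m$ with OWL1 norms can be solved to high accuracy in $\tO(nm+\sqrt n\,m^\omega)$ operations. For $n\ge m^{2.76}$, this is the cost of one product with the factors, up to polylogarithmic terms. The result covers the projection onto an OWL1 norm ball under many inequalities of low rank, the ordinary and the ordered Dantzig selector, and low-rank linear programs and games.

The bounds are asymptotic and assume exact real arithmetic. The logarithmic factors are large, and we have not carried out numerical experiments. It remains open whether the term $\sqrt n\,m^\omega$ can be lowered to $m^\omega$ for these problems, and whether sparse factors allow a bound below $nm$.

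\section{Appendix}
\noindent{\bf Proof of Proposition \ref{prop:ds}.}
Let $X=[Z\hat P\ \ g\ \ r]\in\Re^{N\times(m+2)}$. The vectors $u$ and $\Pi(v-r)$ have the form $\Pi Xa$ for known $a\in\Re^{m+2}$. Build a balanced binary tree whose nodes are intervals $K$ of rows and whose leaves are single rows.

\emph{Elimination.} Call a column of $\hat B$ \emph{inner} for $K$ if its interval is contained in $K$. Call it \emph{outer} if its interval meets $K$ but is not contained in $K$. The interval of an outer column contains an endpoint of $K$, so there are $O(w)$ outer columns. Let $o$ consist of $a$ and of values for the outer variables. Define $R_Ko\in\Re^K$ as the restriction of $Xa+Z\hat B\hat t$ to $K$, with the inner variables chosen to minimize its norm. The inner columns are supported in $K$ and are linearly independent. Hence the minimizer is unique and $R_K$ is linear. At the root, $R_K=\Pi X$.

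Let $K'$ and $K''$ be the children of $K$. The columns that are inner for $K$ but for neither child are outer for both, and there are $O(w)$ of them. The vector $R_Ko$ is found by minimizing $\norm{R_{K'}o'}^2+\norm{R_{K''}o''}^2$ over these variables. So there are linear maps $T_{K'}$ and $T_{K''}$ with
\begin{equation}\label{eq:rec}
R_Ko=\big(R_{K'}T_{K'}o,\ R_{K''}T_{K''}o\big).
\end{equation}
Each of these maps copies $a$ and computes $O(w)$ further coordinates, so it can be applied in $\tO(m)$ operations.

Draw once a matrix $W$ with $\Lambda^4$ rows, $N$ columns and independent ${\cal N}(0,\Lambda^{-4})$ entries. Let $W_K$ consist of its columns in $K$. At node $K$ we store the two maps in \eqref{eq:rec} and the sketch $W_KR_K$. We also store the $O(w)$ rows of $R_K^TR_K$ that belong to the outer variables and to the last two coordinates of $a$.

These data can be computed from those of the children in $\tO(m)$ operations. Indeed, consider the matrix $Y$ of the quadratic form $\norm{R_{K'}o'}^2+\norm{R_{K''}o''}^2$. Let ${\cal E}$ index the eliminated variables and let ${\cal S}$ index the rows to be stored. All rows of $Y$ in ${\cal E}\cup{\cal S}$ are sums of rows stored at the children. The eliminated variables are given by $-Y_{\cal EE}^{-1}Y_{{\cal E},\cdot}\,o$, and the new rows are
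\[
Y_{{\cal S},\cdot}-Y_{\cal SE}Y_{\cal EE}^{-1}Y_{{\cal E},\cdot}\,,
\]
where the dot stands for the coordinates of $o$. The $m\times m$ block of $Y$ is never needed. The sketch is $W_{K'}R_{K'}T_{K'}+W_{K''}R_{K''}T_{K''}$. At a leaf, $R_K$ is zero if there is an inner column, and is the row itself otherwise.

Thus the initialization costs $\tO(Nm)$. A change in row $i$ affects only the nodes that contain $i$ and costs $\tO(m)$. The vectors $G^Tg$ and $G^Tr$ are parts of the rows stored at the root. The row $G_i$ is the change in $G^Tr$ when $r_i$ is temporarily increased by one.

\emph{Delayed updates.} Each node also holds pending vectors $o_K^z,o_K^s$ and a pending scalar $\alpha_K$, and each leaf holds numbers $z_i^0,s_i^0$. We maintain the identities
\[
z_i=z_i^0+\bar z_i\sum_{K\ni i}(R_Ko_K^z)_i,\qquad
s_i=s_i^0+\bar z_i^{-1}\sum_{K\ni i}\big((R_Ko_K^s)_i+\alpha_Kg_i\big).
\]
Call (b) only adds to the pending data of the root. By \eqref{eq:rec}, the pending data of a node can be passed to its children in $\tO(m)$ operations without changing $z$ or $s$. At a leaf they can be absorbed into $z_i^0$ and $s_i^0$. Before row $i$ is read or changed, we clear the path from the root to leaf $i$ in this way. A change then alters $R_K$ only at nodes without pending data, so the identities persist. This proves the claims on (a) and (b).

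\emph{Sampling.} Let $u=\Pi Xa$. By descending from the root and applying the maps in \eqref{eq:rec}, we can compute $\varpi_K=\norm{W_Ku_K}^2$ for the nodes on a path and for their siblings, as well as the entry $u_i$ at the end of the path. This costs $\tO(m)$. Call the sketch \emph{accurate} for $u$ if $|\varpi_K-\norm{u_K}^2|\le\norm{u_K}^2/\Lambda$ for all $K$. If $u$ is independent of $W$, the chi-squared tail bound shows that this fails with probability at most $4N\exp(-\Lambda^2/8)$.

Let $\varpi$ be the value at the root. Perform a Poisson number, with mean $2\varpi$, of independent descents, each of which chooses a child with probability proportional to $\varpi_K$. A descent that ends in leaf $i$ also yields the probability $\pi_i$ of its path. The depth of the tree is at most $\Lambda/10$, so an accurate sketch gives
\[
2\varpi\pi_i\ge2(1-1/\Lambda)(1-2/\Lambda)^{\Lambda/10}u_i^2\ge u_i^2 .
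\]
Keep the descent with probability $u_i^2/(2\varpi\pi_i)$. By Poisson thinning, the numbers of descents kept at the leaves are independent Poisson variables with means exactly $u_i^2$. This holds for every $W$ that is accurate for $u$. The number of descents exceeds $20\norm u^2+\Lambda^2$ with probability at most $2^{-\Lambda^2}$.

Finally, consider a run with exact draws that is independent of $W$. Given $W$, the actual run has the same transition law as long as the sketch is accurate. The two runs can therefore be coupled so that they agree up to the first call of the exact run for which the sketch is not accurate. The vectors $u$ of the exact run are independent of $W$. A union bound over its at most $\exp(\Lambda)$ calls shows that such a call, or an excessive number of descents, occurs with probability at most $\exp(-\Lambda)$. \qed

\end{document}
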